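\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\miss}{\mathrm{miss}}

\title{Discounted Exploration: Optimal Regret on Every Segmentation\\ in Bandit Convex Optimization and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forgetting factors are normally used to decide how much past data an estimate should keep. This paper uses them to decide when a bandit algorithm should spend its past gains on exploration. The result is a black-box reduction with polylogarithmic overhead. Given any algorithm whose static regret is $C\sqrt{T}$ with high probability, we obtain one whose regret against an oblivious adversary is $\tilde O(C\sum_i\sqrt{|I_i|})$, simultaneously for all partitions of time into intervals $I_1,\dots,I_S$ and all comparators that are constant on each interval. In particular, the switching regret is $\tilde O(C\sqrt{ST})$ without knowledge of $S$. For bandit convex optimization, this gives a polynomial-time algorithm with the optimal dependence on $S$ and $T$, which Liu et al.\ (2025) left open even for known $S$. The segment-wise bound can be polynomially smaller than $\sqrt{ST}$, is optimal up to logarithms for every partition, and to our knowledge is new even for two arms.
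\end{abstract}

\section{Introduction}

In a bandit problem, the learner chooses an action $\theta_t\in\cX$ in each of $T$ rounds and observes the loss of that action alone. The loss functions $f_t:\cX\to[0,1]$ may be chosen by an adversary. The \emph{static regret} compares the learner with one action:
\[
\cR_s=\sum_{t=1}^T f_t(\theta_t)-\inf_{z\in\cX}\sum_{t=1}^T f_t(z).
\]
It can be made $\tilde O(\sqrt T)$ in polynomial time for finitely many arms \cite{exp3} and for general convex losses \cite{bel,fokkema}.

When no single action is good throughout, one compares with a sequence:
\[
\cR(z_1^T)=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big).
\]
A \emph{segmentation} of $z_1^T$ is a partition of $\{1,\dots,T\}$ into intervals $I_1,\dots,I_S$ on each of which $z_t$ is constant. The \emph{switching regret} is the largest regret over sequences with $S$ segments. With full information, one can guarantee
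\begin{equation}\label{eq:goal}
\cR(z_1^T)\le \tilde O\Big(\sum_{i=1}^S\sqrt{|I_i|}\Big)
\end{equation}
for all segmentations at once \cite{daniely,pasteris}. This implies switching regret $\tilde O(\sqrt{ST})$, and it can be much stronger. For one long segment followed by $T^{1/3}$ segments of length $T^{1/3}$, the two bounds are $\sqrt T$ and $T^{2/3}$. The usual route to \eqref{eq:goal} is to bound the regret on every interval separately, and this is impossible with bandit feedback \cite{daniely}.

For bandit convex optimization in dimension $d$, even $\sqrt{ST}$ has not been available in polynomial time. Liu et al.\ \cite{liu} obtain $\tilde O(\sqrt d\,S^{1/4}T^{3/4})$ with a polynomial-time algorithm and $\tilde O(d^{5/2}\sqrt{ST})$ with exponential weights on a discretization of $\cX$. Both bounds require knowing $S$. They leave open whether efficiency and the optimal rate can be combined for general convex losses. Efficient $\sqrt{ST}$ bounds exist in special cases, including strongly convex losses \cite{liu}, linear losses on certain domains \cite{luo}, and unconstrained linear losses, where $S$ need not be known \cite{rumi}.

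Not knowing $S$ is a separate difficulty. Tuning it by a second bandit algorithm \cite{bob} loses a power of $T$, and against an adaptive adversary no algorithm attains $\sqrt{ST}$ for all $S$ \cite{marinov}. For $K$ arms and an oblivious adversary, Qian and Wei \cite{qian} combine optimal static and dynamic regret when the losses are deterministic and the number of changes is known. The closest work on adaptation is that of Zhang \cite{zhang}, which addresses the $\sqrt{SKT}$ rate for unknown $S$ in the $K$-armed problem. In stochastic environments, change detection adapts to the amount of non-stationarity \cite{adswitch}, even as a black box \cite{master} and with bounds of the form \eqref{eq:goal} \cite{suk}. There the segments are dictated by changes in the environment, so those bounds can be linear in $T$ on adversarial sequences.

Our rule for scheduling exploration borrows from the work of Yuan and Lamperski \cite{yuan} on static and dynamic regret with full information. They accumulate curvature through a recursion $P_t=\gamma P_{t-1}+(\text{new term})$, in which each observation has total influence at most $1/(1-\gamma)$. They then run a dyadic grid of values of $1-\gamma$, so that one of them matches the unknown time scale, at an overhead smaller than the static regret. We keep the recursion and the grid, but apply them to the gains from exploration in place of curvature. Bounded total influence ensures that exploration never spends more than it has earned. The grid ensures that the earnings are available at every time scale on which the comparator might switch next.

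This paper makes three contributions.
\begin{enumerate}
\item We give a reduction from static regret $CT^\alpha$, for any $\alpha\in[1/2,1)$, to regret $\tilde O(C\sum_i|I_i|^\alpha)$ on all segmentations at once. It holds with high probability against an oblivious adversary and uses no structure of the actions or losses.
\item For bandit convex optimization, we obtain $\tilde O(d^{7/2}\sum_i\sqrt{|I_i|})$ in polynomial time. This answers the question of \cite{liu} for the dependence on $S$ and $T$, and removes the need to know $S$. The power of $d$ comes from the static algorithm \cite{fokkema} and exceeds that of the inefficient method in \cite{liu}.
\item For $K$ arms, we obtain $\tilde O(\sum_i\sqrt{K|I_i|})$. Thus \eqref{eq:goal} survives bandit feedback, although the guarantee on individual intervals does not.
\end{enumerate}

Several other ingredients have precedents. Launching copies of a base algorithm at random times and scales follows \cite{adswitch,master}. Restarting after negative regret has been secured appears in \cite{bel}. As we understand it, the idea of paying for adaptation with the gains of interval learners over a main learner is due to \cite{zhang}. Increasing a stake only as it profits is standard with full information \cite{evendar,kapralov}. What we add is a way to do this with black-box learners, the discounted reinvestment rule, and the analysis showing that this rule yields \eqref{eq:goal}.

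\paragraph{Notation.}
Intervals are sets of consecutive integers. For a sequence $a_j$ and an interval $J$, we write $a(J)=\sum_{j\in J}a_j$ and $a[i,j]=a_i+\dots+a_j$. A \emph{window} of width $w$, where $w$ is a power of two, is an interval $\{kw+1,\dots,(k+1)w\}$. The symbol $\tilde O$ hides powers of logarithms of $T$, $d$, $K$ and $1/\delta$, where $\delta\in(0,1)$ is the failure probability. Throughout,
\[
L=\lceil 8\log_2(2T/\delta)\rceil\ge 8 .
\]

\section{Discounted Exploration Algorithm}

We begin with the model. A round consists of a function $f:\cX\to[0,1]$ and a feedback map. Playing $\theta$ in round $t$ reveals $o_t(\theta,\omega_t)$, where the noise variables $\omega_t$ are independent of each other and of the learner's randomness. The feedback includes a number $\ell_t\in[0,1]$ with mean $f_t(\theta)$. Exact bandit feedback is the case $\ell_t=f_t(\theta)$. The adversary is oblivious: before play begins, it fixes an arbitrary sequence of rounds from a class $\cF$.

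\begin{assumption}\label{as:base}
There are an algorithm $\cA$, an exponent $\alpha\in[1/2,1)$ and a known number $C$ with the following property. For every fixed sequence of at most $T$ rounds from $\cF$ and every $z\in\cX$, with probability at least $1-e^{-L}$, the actions of $\cA$ satisfy
\[
\sum_{t=1}^k\big(f_t(\theta_t)-f_t(z)\big)\le Ck^\alpha\qquad\text{for all }k.
\]
\end{assumption}

Here $C$ may depend on $T$ and $\delta$. If $\cF$ contains a constant loss, it suffices to have, for each horizon $n\le T$, an algorithm with regret at most $C'n^\alpha$ with probability $1-e^{-L}/T$. Padding with constant losses extends that bound to each prefix, and restarting with horizons $1,2,4,\dots$ gives Assumption~\ref{as:base} with $C=4C'$.

We run several independent copies of $\cA$. Each copy holds a \emph{proposal}, which is the next action it wants to play. We may play a proposal many times without informing the copy. \emph{Updating} the copy means passing it the feedback of the current round, after which it makes a new proposal.

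Time is divided into blocks. A block has a nominal length $n\le T$, which is a power of two, and its rounds are numbered from $1$. One copy, the \emph{incumbent}, runs throughout the block, and its proposal in round $t$ is denoted by $y_t$. The other copies are \emph{challengers}, which try to beat the incumbent on a window. Define
\begin{equation}\label{eq:params}
D=2^{11}L^5,\qquad \bar C=C+\sqrt L,\qquad A=80\,\bar C D^\alpha,\qquad M_\tau=A\tau^\alpha,\qquad G_\tau=\frac{M_\tau}{8L^2}.
\end{equation}
A challenger has a \emph{type} $(\tau,w)$, where the \emph{scale} $\tau$ and the width $w$ are powers of two satisfying
\[
\tau\le n^2,\qquad M_\tau\le w\le\min\{\tau,n\}.
\]
There are at most $L$ scales and at most $L$ widths, so the types can be given distinct labels in $\{1,\dots,L^2\}$. A challenger of scale $\tau$ looks for an advantage of $M_\tau$ and tries to collect a \emph{prize} of $G_\tau$. It keeps a \emph{bankroll} $Z$, and its sampling rates are
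\begin{equation}\label{eq:rates}
\nu=\frac{w}{\tau D},\qquad p=L^2\nu,\qquad q(Z)=\min\Big\{\frac12,\ p+\frac{L\max\{Z,0\}}{G_\tau}\Big\}.
\end{equation}
Note that $p\le q(Z)\le1/2$.

The forgetting factors control how often challengers are launched. For each scale $\tau$ and each $k=1,\dots,L$, let $\gamma_{\tau,k}=1-1/(2^k\tau)$ and $P_0^{\tau,k}=0$, and set
\begin{subequations}
\begin{align}
P_t^{\tau,k}&=\gamma_{\tau,k}P_{t-1}^{\tau,k}+\mathbf 1\{\text{a challenger of scale $\tau$ wins in round $t$}\},\label{eq:P}\\
\pi_t^\tau&=\min\Big\{1,\ \sqrt{\tau/n}+8\tau\sum_{k=1}^L(1-\gamma_{\tau,k})P_{t-1}^{\tau,k}\Big\}.\label{eq:pi}
\end{align}
\end{subequations}

\begin{algorithm}[t]
\caption{Discounted Exploration on a block of nominal length $n$}
\label{alg:block}
\begin{algorithmic}
\STATE Start a fresh incumbent.
\FOR{$t=1,\dots,n$}
\STATE For each type $(\tau,w)$ such that $w$ divides $t-1$, with probability $\pi_t^\tau$ launch a fresh challenger on the window $\{t,\dots,t+w-1\}$, with $Z=0$.
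\STATE Draw $\xi_t\in\{0,1\}$, $c_t\in\{1,\dots,L^2\}$ and $U_t\in[0,1]$ uniformly and independently.
\IF{$\xi_t=0$}
\STATE Play $y_t$ and update the incumbent.
\ELSIF{there is no live challenger whose type has label $c_t$}
\STATE Play $y_t$.
\ELSIF{$U_t\le q(Z)$ for that challenger}
\STATE Play its proposal and set $Z\leftarrow Z-\ell_t$. If $U_t\le p$, update the challenger.
\ELSE
\STATE Play $y_t$. If $U_t>1-q(Z)$, set $Z\leftarrow Z+\ell_t$.
\ENDIF
\STATE A live challenger with $Z\ge G_\tau$ \emph{wins} the prize $G_\tau$ and is retired. A challenger is also retired if $Z\le-2L\nu M_\tau$ or its window has ended.
\STATE Apply \eqref{eq:P}. Let $H_t$ be the sum of the prizes won so far in this block.
\STATE If $H_t\ge G_n$, raise an \emph{alarm} and end the block.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Meta-algorithm}
\label{alg:meta}
\begin{algorithmic}
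\STATE Set $n=1$.
\WHILE{fewer than $T$ rounds have been played}
\STATE Run Algorithm~\ref{alg:block} with nominal length $n$, stopping at round $T$ if it is reached.
\STATE If an alarm was raised, set $n\leftarrow1$. Otherwise set $n\leftarrow2n$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

To read these choices, take $\alpha=1/2$ and ignore $C$ and the logarithms. Keeping challengers of scale $\tau$ permanently active costs $1/\sqrt\tau$ per round. The first term of \eqref{eq:pi} therefore costs $\sqrt n$ per block, which is the order of the static regret. A prize of $\sqrt\tau$ pays for $\tau$ further rounds of activity. The second term of \eqref{eq:pi} spreads those rounds over the future, with one share for each forgetting factor.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:base}, let $\Gamma=6100L^4A=O\big((C+\sqrt L)L^{4+5\alpha}\big)$. For every oblivious adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:meta} satisfies
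\[
\cR(z_1^T)\le\Gamma\sum_{i=1}^S|I_i|^\alpha\le\Gamma\,S^{1-\alpha}T^\alpha
\]
simultaneously for all sequences $z_1^T$ and all their segmentations $I_1,\dots,I_S$. The algorithm keeps at most $L^2+1$ copies of $\cA$, updates at most one of them per round, and does $O(L^2)$ further operations per round.
\end{theorem}

The proof occupies Sections~\ref{sec:bank}--\ref{sec:meta}. We first record what the theorem gives for specific problems.

\begin{corollary}\label{cor:bco}
Let $\cX\subset\mathbb R^d$ be a convex body and let the losses $f_t:\cX\to[0,1]$ be convex. Given the access to $\cX$ required in \cite{fokkema}, there is a polynomial-time algorithm such that, with probability at least $1-\delta$ and for all segmentations,
\[
\cR(z_1^T)\le\tilde O\Big(d^{7/2}\sum_i\sqrt{|I_i|}\Big)\le\tilde O\big(d^{7/2}\sqrt{ST}\big).
\]
\end{corollary}
\begin{proof}
The polynomial-time online Newton method of \cite{fokkema} has static regret at most $d^{7/2}\sqrt n\,\mathrm{polylog}(n,d,1/\delta')$, with probability $1-\delta'$, on any $n$ convex losses with values in $[0,1]$ observed with subgaussian noise. Constant losses are convex, so Assumption~\ref{as:base} holds with $\alpha=1/2$ and $C=\tilde O(d^{7/2})$.
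\end{proof}

\begin{corollary}\label{cor:mab}
For $K$-armed bandits with an arbitrary fixed loss sequence, regret $\tilde O(\sum_i\sqrt{K|I_i|})$ is attainable for all segmentations at once, with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Use Exp3.P \cite{exp3}, whose regret is $O(\sqrt{Kn\log(Kn/\delta')}+\log(Kn/\delta'))$ with probability $1-\delta'$.
\end{proof}

The same algorithm also adapts to gradual change.

\begin{corollary}\label{cor:dyn}
Let $\alpha=1/2$. On the event of Theorem~\ref{thm:main}, the following bounds hold.
\begin{enumerate}
\item If $\Delta=\sum_{t\ge2}\sup_\theta|f_t(\theta)-f_{t-1}(\theta)|$, then $\cR(z_1^T)\le O(\Gamma\sqrt T+\Gamma^{2/3}\Delta^{1/3}T^{2/3})$ for every $z_1^T$.
\item Suppose that $\cX$ is a convex body and each $\nabla f_t$ is $u$-Lipschitz. If $\sum_{t\ge2}\|z_t-z_{t-1}\|\le V$ and $\cX$ contains the ball of radius $r$ around each $z_t$, then $\cR(z_1^T)\le\Gamma\sqrt{T(1+V/r)}+uTr^2/2$.
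\end{enumerate}
\end{corollary}

When $r=(V/T)^{1/5}$ is admissible, the second bound is $O(\Gamma\sqrt T+(\Gamma+u)V^{2/5}T^{3/5})$. The proof is in the Appendix.

\section{From Bankrolls to a Sampling Rule}\label{sec:bank}

This section shows that a segment on which the incumbent does badly contains a window on which a challenger would win.

Fix a comparator sequence with a segmentation, and fix one block, conditioning on the history before it. In all the lemmas below we let the block continue after an alarm, until round $n$ or the end of the game. The actual block is a prefix of this run.

Let $\cG$ be generated by all the coins $\xi_t$ of the block, the incumbent's internal randomness, and the noise in rounds with $\xi_t=0$. The incumbent is updated only in those rounds, so $\cG$ determines every $y_t$, and hence also
\[
r_t=\xi_t\big(f_t(y_t)-f_t(z_t)\big)\in[-1,1].
\]
Conditioning on $\cG$ does not change the law of the remaining randomness. We may thus treat $r_t$ as a sequence fixed before any challenger is launched. This step needs the adversary to be oblivious.

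Call a window $W$ of width $w$ a \emph{$\tau$-opportunity} if $(\tau,w)$ is a type, $z_t$ is constant on $W$, $r(W)\ge M_\tau$, and $r(W')\ge-LM_\tau$ for every prefix $W'$ of $W$.

\begin{lemma}\label{lem:opp}
Let $I$ be an interval of the block on which $z_t$ is constant. If $\tau\ge|I|$ is a power of two and $r(I)\ge LM_\tau$, then $I$ contains a $\tau$-opportunity.
\end{lemma}
\begin{proof}
Take an inclusion-minimal interval $J\subseteq I$ with $r(J)\ge LM_\tau$. Every proper prefix $J'$ of $J$ has $0\le r(J')<LM_\tau$, since otherwise $J'$ or $J\setminus J'$ would contradict minimality. Partition $J$ into at most $2\log_2(2n)\le L$ windows. One of them, $W$, has $r(W)\ge M_\tau$. The sum over a prefix of $W$ is the sum over a prefix of $J$ minus the sum over a proper prefix of $J$, so it is at least $-LM_\tau$. Finally, $M_\tau\le r(W)\le|W|\le|I|\le\min\{\tau,n\}$ and $\sqrt\tau\le M_\tau\le n$. Hence $(\tau,|W|)$ is a type.
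\end{proof}

\begin{lemma}\label{lem:win}
Suppose that a challenger of scale $\tau$ is launched on a $\tau$-opportunity. Conditionally on $\cG$ and on the history up to the launch, it wins with probability at least $1-4e^{-L}$.
\end{lemma}

The bankroll drifts at rate $q(Z)/L^2$ times the challenger's advantage over the incumbent. Consequently $L^2\int_0^Z\mathrm dv/q(v)$ tracks the cumulative advantage, which by Assumption~\ref{as:base} is not much smaller than the cumulative sum of $r_t$. The details are in the Appendix.

\section{From Forgetting Factors to a Launch Rule}\label{sec:launch}

The rule \eqref{eq:pi} must be cheap, and it must not miss too many opportunities. The first property follows because a win has bounded total influence on each $P^{\tau,k}$.

We will use three consequences of \eqref{eq:params}, $\alpha\ge1/2$ and $L\ge8$:
\begin{equation}\label{eq:facts}
M_\tau\ge80\sqrt{L\tau D},\qquad \frac{L^3M_\tau}{D}=\frac{G_\tau}{256},\qquad \sqrt{nL}\le\bar Cn^\alpha\le\frac{G_n}{1000}.
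\end{equation}
Since $w\ge M_\tau$, the first of these shows that every type satisfies
\begin{equation}\label{eq:nu}
\nu w\ge\nu M_\tau\ge\frac{M_\tau^2}{\tau D}\ge6400L.
\end{equation}

\begin{lemma}\label{lem:cost}
With probability at least $1-2e^{-L}$, for all rounds $t$ of the block,
\[
\sum_{s=1}^t\big(f_s(\theta_s)-f_s(y_s)\big)\le\frac{G_n}{32}-\frac58H_t .
\]
\end{lemma}
\begin{proof}
A bankroll moves by at most $1\le L\nu M_\tau$ per round, so it never falls below $-b$, where
\[
b=3L\nu M_\tau=\frac{3LM_\tau w}{\tau D}
\]
is called the challenger's \emph{stake}. Since $w\le\min\{\tau,n\}$, every stake is at most $b_{\max}=3LM_n/D$.

We first bound the sum of $\pi b$ over all launch decisions up to round $t$. By \eqref{eq:pi}, $\pi$ is at most $\min\{1,\sqrt{\tau/n}\}$ plus one term for each earlier win and each $k$. A type has $n/w$ windows, so the first part contributes
\[
\frac{3LM_\tau n}{\tau D}\min\{1,\sqrt{\tau/n}\}\le\frac{3LM_n}{D}
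\]
per type, where we used $1/2\le\alpha\le1$. Over all types, this is at most $3G_n/256$.

Now fix a win of scale $\tau$, a width $w$ and $\gamma=\gamma_{\tau,k}$. Launch decisions of this type are $w$ rounds apart and $w(1-\gamma)\le1/2$. The contribution is therefore at most
\[
\frac{8b\tau(1-\gamma)}{1-\gamma^w}\le\frac{16b\tau}{w}=\frac{48LM_\tau}{D}.
\]
Summing over $w$ and $k$ gives at most $3G_\tau/16$ per win. Hence $\sum\pi b\le\frac{3}{256}G_n+\frac3{16}H_t$.

Order the launch decisions, and let $\chi$ be the indicator of a launch. Its conditional law gives $\bbE\exp(\chi b/b_{\max})\le\exp(2\pi b/b_{\max})$. By Ville's inequality for nonnegative supermartingales, with probability $1-e^{-L}$ and at all times,
\[
\sum\chi b\le2\sum\pi b+Lb_{\max}\le\frac7{256}G_n+\frac38H_t.
\]
Let $Y_t$ be the sum of all bankrolls after round $t$, including those of retired challengers. Winners hold at least their prizes and the others at least minus their stakes, so $Y_t\ge\frac58H_t-\frac7{256}G_n$.

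In a round with $\xi_s=1$, a live challenger with proposal $x$ is played with probability $q(Z)/L^2$, and its bankroll has expected increment $q(Z)(f_s(y_s)-f_s(x))/L^2$. When no challenger is played, $\theta_s=y_s$. Thus $Y_s-Y_{s-1}+f_s(\theta_s)-f_s(y_s)$ is a martingale difference bounded by $2$. By the maximal Azuma inequality, with probability $1-e^{-L}$ its partial sums are all at most $3\sqrt{nL}\le3G_n/1000$. The claim follows from $7/256+3/1000\le1/32$.
\end{proof}

The second property uses the grid of forgetting factors. Whatever the age of a group of wins, one factor still remembers them and gives them the right weight.

\begin{lemma}\label{lem:grid}
Let $g\le n$. If at least $s$ challengers of scale $\tau$ won during the $g$ rounds before round $t$, then
\[
\pi_t^\tau\ge\min\Big\{1,\frac{s}{\max\{1,g/\tau\}}\Big\}.
\]
\end{lemma}
\begin{proof}
Take the least $k\ge1$ with $2^k\tau\ge2g$. Then $2^k\le4\max\{1,g/\tau\}$, and in particular $k\le L$. Since $\gamma_{\tau,k}^{\,g}\ge1-g/(2^k\tau)\ge1/2$, we have $P_{t-1}^{\tau,k}\ge s/2$. The $k$th term in \eqref{eq:pi} is thus at least $4s/2^k$.
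\end{proof}

The next lemma turns Lemma~\ref{lem:grid} into a bound on the number of missed opportunities. In its application, $j$ indexes the opportunities of one scale, $\chi_j$ indicates a launch, and $a_j$ measures the segments elapsed since opportunity $j-1$.

\begin{lemma}\label{lem:cover}
Let $m\le T$ and let $a_1,\dots,a_m\ge0$ be fixed. Let $\chi_1,\dots,\chi_m\in\{0,1\}$ be adapted to a filtration, and let $\pi_j>0$ be the conditional probability that $\chi_j=1$ given the past. Outside an event of probability at most $LT^2e^{-L}$, the following implication holds. If
\begin{equation}\label{eq:kernel}
\pi_j\ge\min\Big\{1,\frac{\chi[i,j-1]}{\max\{1,a[i,j]\}^2}\Big\}\qquad\text{for all }i<j,
\end{equation}
then
\[
\sum_{j=1}^m(1-\chi_j)\le24L^2\,a[1,m]+\frac m{2L}+\frac{L}{\min_j\pi_j}.
\]
\end{lemma}

Condition \eqref{eq:kernel} resembles one-dimensional long-range percolation at the critical exponent two \cite{newman}. After a launch at a favorable index, the launches among the next $2^k$ indices raise $\pi_j$ enough to cover much of the following $2^k$. The proof, by induction over scales, is in the Appendix.

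\section{Meta-algorithm}\label{sec:meta}

\subsection{Large regret raises an alarm}

For a round $t$ of the block, call the nonempty intersections of the segments with $\{1,\dots,t\}$ \emph{pieces}, and let $\Sigma_t$ be the sum of $|I|^\alpha$ over the pieces $I$. Let $B=100L^4A$.

\begin{lemma}\label{lem:alarm}
Let $t$ be the first round with $r[1,t]\ge B(\Sigma_t+n^\alpha)$. The probability that such a round exists and $H_t<G_n$ is at most $(4T+LT^2)e^{-L}$.
\end{lemma}
\begin{proof}
Condition on $\cG$, which determines $t$, and suppose that $t$ exists. Call a piece $I$ \emph{heavy} if $r(I)\ge2LA|I|^\alpha$. The sum of $r(I)$ over heavy pieces is at least $(B-2LA)(\Sigma_t+n^\alpha)$.

Assign to each heavy piece $I$ the largest power of two $\tau$ with $LM_\tau\le r(I)$. The power of two in $[|I|,2|I|)$ satisfies this inequality, so $\tau\ge|I|$. Also $r(I)\le2LM_\tau$ by maximality, and $\tau\le n^2$ because $r(I)\le n$. There are at most $L$ scales, so some scale $\tau$ is assigned to $m$ pieces, where
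\begin{equation}\label{eq:m}
m\ge\frac{(B-2LA)(\Sigma_t+n^\alpha)}{2L^2A\tau^\alpha}\ge48L^2\,\frac{\Sigma_t+n^\alpha}{\tau^\alpha}.
\end{equation}
Denote these pieces by $Q_1,\dots,Q_m$ in order. By Lemma~\ref{lem:opp}, choose a $\tau$-opportunity $W_j\subseteq Q_j$ for each $j$. All these choices depend only on $\cG$. Let $\chi_j$ indicate that the challenger of scale $\tau$ is launched on $W_j$, and let $\pi_j$ be the probability used for that decision. By Lemma~\ref{lem:win}, except with probability $4Te^{-L}$, each of these challengers wins if launched. Assume that this happens.

Put $x=(n/\tau)^\alpha$. Since $G_n=xG_\tau$, it suffices to show that $\chi[1,m]\ge x$. If $\tau\ge n$, then every $\pi_j$ equals $1$ and $m\ge1\ge x$. So let $\tau<n$, in which case $\pi_j\ge\sqrt{\tau/n}\ge1/x$.

Let $a_j$ be the sum of $(|I|/\tau)^\alpha$ over all pieces $I$ after $Q_{j-1}$, up to and including $Q_j$. For $j=1$, start from the first piece. Then $a[1,m]\le\Sigma_t/\tau^\alpha$. For $i<j$, let $g$ be the total length of the pieces from $Q_i$ to $Q_j$ inclusive. Subadditivity of $v\mapsto v^\alpha$ gives $(g/\tau)^\alpha\le a[i,j]$, and so
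\[
\max\{1,g/\tau\}\le\max\{1,a[i,j]\}^2 .
\]
At least $\chi[i,j-1]$ wins occur in the $g$ rounds before $W_j$ begins. Lemma~\ref{lem:grid} therefore gives \eqref{eq:kernel}. By Lemma~\ref{lem:cover} and \eqref{eq:m}, except with probability $LT^2e^{-L}$,
\[
m-\chi[1,m]\le24L^2\,a[1,m]+Lx+\frac m{2L}\le\frac m2+\frac m{16}.
\]
Hence $\chi[1,m]\ge m/4\ge x$.
\end{proof}

\subsection{Summing over blocks}

An alarm need not mean that the comparator has switched, so the number of restarts is not bounded in terms of $S$. The proof instead shows that a restart with no switch has already been paid for.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First fix $z_1^T$ and its segmentation. In a block, write $d_t=f_t(y_t)-f_t(z_t)$. We require the conclusions of Lemmas~\ref{lem:cost} and~\ref{lem:alarm}, together with two more events.

The first is that $|\sum_{s\le t}(2\xi_s-1)d_s|\le\sqrt{2nL}$ for all $t$. Since $\xi_s$ is drawn after $y_s$, Azuma's inequality bounds its failure probability by $2e^{-L}$. The second is that the incumbent satisfies Assumption~\ref{as:base} on the rounds with $\xi_s=0$, against the comparator of the block's first round. Those rounds are chosen independently of the incumbent's randomness and the noise, so this fails with probability at most $e^{-L}$.

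Given the past, a block thus fails with probability at most $(5+4T+LT^2)e^{-L}\le3LT^2e^{-L}$. There are at most $T$ blocks, and
\[
3LT^3e^{-L}\le3T^3e^{-L/2}\le3T^3(\delta/2T)^5\le\delta.
\]
Assume from now on that no block fails.

Let $e$ be the last round actually played in a block. If the comparator is constant on the block, then
\[
\sum_{s\le e}d_s=2\sum_{s\le e}(1-\xi_s)d_s+\sum_{s\le e}(2\xi_s-1)d_s\le2Cn^\alpha+\sqrt{2nL}\le\frac{G_n}{32}.
\]
With Lemma~\ref{lem:cost}, the regret of such a block is at most
\begin{equation}\label{eq:static}
\frac{G_n}{16}-\frac58H_e .
\end{equation}
For any block, Lemma~\ref{lem:alarm} shows that $e$ is no later than the round defined there, if that round exists. Since $\Sigma_t$ is nondecreasing, $r[1,e]\le B(\Sigma_e+n^\alpha)+1$. Also $\sum_{s\le e}d_s\le2r[1,e]+\sqrt{2nL}$. With Lemma~\ref{lem:cost}, the regret of the block is at most
\begin{equation}\label{eq:general}
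3B(\Sigma_e+n^\alpha).
\end{equation}

Cut the game after each alarm, and call the resulting intervals \emph{epochs}. An epoch $E$ consists of blocks with nominal lengths $1,2,\dots,n$, all but the last of which are complete. In particular $n\le|E|$. The $\alpha$th powers of these lengths sum to at most $4n^\alpha$.

Suppose that $E$ ends with an alarm and lies inside one segment. Its last block has $H_e\ge G_n$, so by \eqref{eq:static} the regret on $E$ is at most $G_n/4-5G_n/8<0$.

For every other epoch we use \eqref{eq:general}. Among the blocks that meet $I_i\cap E$, all but the first and the last lie inside $I_i\cap E$ and have distinct power-of-two lengths. Hence $I_i$ contributes at most $6|I_i\cap E|^\alpha$ to the sum of the terms $\Sigma_e$. Moreover $4n^\alpha\le4|E|^\alpha\le4\sum_i|I_i\cap E|^\alpha$. The regret on $E$ is therefore at most $30B\sum_i|I_i\cap E|^\alpha$.

An epoch of this second kind that meets $I_i$ either extends outside $I_i$ or contains round $T$. In both cases it contains an endpoint of $I_i$. Each segment thus meets at most two such epochs, and
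\[
\cR(z_1^T)\le60B\sum_i|I_i|^\alpha .
\]

Finally, apply this to a sequence and segmentation that come within $1$ of the infimum of $\sum_tf_t(z_t)+60B\sum_i|I_i|^\alpha$. They can be chosen before play begins, because the adversary is oblivious. The bound then holds for all sequences and segmentations with $61B=\Gamma$ in place of $60B$. The second inequality of the theorem is H\"older's. The computational claims hold because each type has at most one live challenger and there are at most $L^2$ numbers $P^{\tau,k}$.
\end{proof}

\subsection{A lower bound}

The following standard argument shows that the dependence on the segment lengths in Corollaries~\ref{cor:bco} and~\ref{cor:mab} cannot be improved beyond logarithms, even if the segmentation is announced in advance.

\begin{proposition}
Let $\cX=\{0,1\}$ or $\cX=[0,1]$. For every partition $I_1,\dots,I_S$ and every algorithm, there are fixed affine losses and a comparator with this segmentation such that $\bbE\,\cR(z_1^T)\ge\sum_i\sqrt{|I_i|/8}$.
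\end{proposition}
\begin{proof}
Let $f_t(\theta)=\frac12+\sigma_t(\theta-\frac12)$ with independent uniform signs $\sigma_t$. The learner's expected loss is $T/2$. The best action on $I_i$ has loss $(|I_i|-|\sigma(I_i)|)/2$, and $\bbE|\sigma(I_i)|\ge\sqrt{|I_i|/2}$ by Khintchine's inequality. Some choice of signs attains at least the average regret.
\end{proof}

The restriction to oblivious adversaries is also necessary, since adaptation to $S$ is impossible against adaptive ones \cite{marinov}.

\section{Conclusion}

We have shown that a high-probability static regret bound for a bandit problem implies the corresponding bound on every segmentation, up to logarithmic factors in regret and computation. The reduction records the gains from exploration under a grid of forgetting factors and spends them on further exploration. For convex losses it gives switching regret $\tilde O(d^{7/2}\sqrt{ST})$ in polynomial time without knowledge of $S$. We have not determined the best dependence on $d$, although any better high-probability static algorithm improves it at once. The constants and the factor $L^{4+5\alpha}$ are large, and their true size remains open.

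\begin{thebibliography}{99}
\small
\bibitem{exp3} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem{bel} S.~Bubeck, R.~Eldan and Y.~T.~Lee. Kernel-based methods for bandit convex optimization. \emph{Journal of the ACM}, 2021.
\bibitem{fokkema} H.~Fokkema, D.~van der Hoeven, T.~Lattimore and J.~Mayo. Online Newton method for bandit convex optimisation. \emph{COLT}, 2024.
\bibitem{daniely} A.~Daniely, A.~Gonen and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem{pasteris} S.~Pasteris, C.~Hicks, V.~Mavroudis and M.~Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. \emph{NeurIPS}, 2024.
\bibitem{liu} X.~Liu, D.~Baudry, J.~Zimmert, P.~Rebeschini and A.~Akhavan. Non-stationary bandit convex optimization: a comprehensive study. \emph{NeurIPS}, 2025.
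\bibitem{luo} H.~Luo, M.~Zhang, P.~Zhao and Z.-H.~Zhou. Corralling a larger band of bandits: a case study on switching regret for linear bandits. \emph{COLT}, 2022.
\bibitem{rumi} A.~Rumi, A.~Jacobsen, N.~Cesa-Bianchi and F.~Vitale. Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916, 2026.
\bibitem{bob} W.~C.~Cheung, D.~Simchi-Levi and R.~Zhu. Learning to optimize under non-stationarity. \emph{AISTATS}, 2019.
\bibitem{marinov} T.~Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem{qian} J.~Qian and C.-Y.~Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
\bibitem{zhang} M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
\bibitem{adswitch} P.~Auer, P.~Gajane and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
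\bibitem{master} C.-Y.~Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.
\bibitem{suk} J.~Suk and S.~Kpotufe. Tracking most significant arm switches in bandits. \emph{COLT}, 2022.
\bibitem{yuan} J.~Yuan and A.~Lamperski. Trading-off static and dynamic regret in online least-squares and beyond. \emph{AAAI}, 2020.
\bibitem{evendar} E.~Even-Dar, M.~Kearns, Y.~Mansour and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.
\bibitem{kapralov} M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. \emph{NeurIPS}, 2011.
\bibitem{newman} C.~M.~Newman and L.~S.~Schulman. One dimensional $1/|j-i|^s$ percolation models: the existence of a transition for $s\le2$. \emph{Communications in Mathematical Physics}, 1986.
\bibitem{freedman} D.~A.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
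\bibitem{wang} Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan and L.~Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

We use Freedman's inequality \cite{freedman} in the following form. If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then with probability at least $1-e^{-L}$ it never exceeds $\sqrt{2vL}+bL$.

\paragraph{Proof of Lemma~\ref{lem:win}:}
Condition on $\cG$ and the history up to the launch. Let $W$ be the window, $z$ the comparator on it, and $x_t$ the challenger's proposal in round $t$. Write $M=M_\tau$ and $\sigma=\sqrt{L\tau D}=\sqrt{Lw/\nu}$. By \eqref{eq:facts} and \eqref{eq:nu},
\[
\sigma\le M/80,\qquad L/\nu=\sigma\sqrt{L/(\nu w)}\le\sigma/80.
\]
All sums below run over a prefix of $W$.

\emph{The proposals are nearly as good as $z$.}
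Let $\zeta_t$ indicate that $c_t$ is the challenger's label and $U_t\le p$. These indicators are independent with mean $\nu$. Since $p\le q(Z)$, a live challenger is updated exactly when $\xi_t\zeta_t=1$. For the analysis, keep updating it in these rounds with $o_t(x_t,\omega_t)$ after it retires. This does not alter its earlier proposals.

The set of update rounds is independent of the challenger's internal randomness and of the noise. Assumption~\ref{as:base} therefore applies conditionally on this set. By Freedman's inequality and \eqref{eq:nu}, the set has at most $\nu w+\sqrt{2\nu wL}+L\le2\nu w$ elements. So, except with probability $2e^{-L}$, every prefix satisfies
\[
\frac1\nu\sum\xi_t\zeta_t\big(f_t(x_t)-f_t(z)\big)\le\frac{2C(\nu w)^\alpha}{\nu}=2C(\tau D)^\alpha\nu^{2\alpha-1}\le2C(\tau D)^\alpha.
\]
The terms $\xi_t(1-\zeta_t/\nu)(f_t(x_t)-f_t(z))$ are martingale differences bounded by $1/\nu$, with total conditional variance at most $w/\nu$. Except with probability $e^{-L}$, their partial sums are at most $2\sigma$. Adding the two bounds gives
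\begin{equation}\label{eq:virtual}
\sum\xi_t\big(f_t(x_t)-f_t(z)\big)\le2\bar C(\tau D)^\alpha=\frac M{40}.
\end{equation}

\emph{The bankroll tracks the advantage.}
Let $\phi(Z)=L^2\int_0^Z\mathrm dv/q(v)$, which is increasing. The function $q$ is Lipschitz with constant $\beta=L/G_\tau=8L^3/M$, and $\beta/p=8L/(\nu M)\le1/2$ by \eqref{eq:nu}. Hence $q(v)\ge q(Z)/2$ for $|v-Z|\le1$. On this range, $\phi'$ is at most $2L^2/q(Z)$ and is Lipschitz with constant $4L^2\beta/q(Z)^2$.

Consider a round in which the challenger is live. If $\xi_t=0$, the bankroll does not move. If $\xi_t=1$, then with probability $q(Z)/L^2$ it falls by a number in $[0,1]$ with mean $f_t(x_t)$. With the same probability it rises by a number in $[0,1]$ with mean $f_t(y_t)$. By Taylor's theorem, the increment of $\phi(Z)$ has conditional mean at least
\[
\xi_t\big(f_t(y_t)-f_t(x_t)\big)-\frac{2q(Z)}{L^2}\cdot\frac{2L^2\beta}{q(Z)^2}\ \ge\ \xi_t\big(f_t(y_t)-f_t(x_t)\big)-\frac{4\beta}p.
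\]
Over the window, the correction totals at most $4\beta w/p=32\sigma^2/M\le M/200$.

The increment of $\phi(Z)$ is bounded by $L^2/p=1/\nu$, and its conditional second moment is at most $8L^2/q(Z)\le8/\nu$. Apply Freedman's inequality to the centered increments, with their signs reversed. Except with probability $e^{-L}$, $\phi(Z)$ never falls below the sum of its conditional mean increments by more than $4\sigma+2L/\nu\le M/16$. Combining this with \eqref{eq:virtual} gives, after every round up to and including retirement,
\begin{equation}\label{eq:track}
\phi(Z)\ge\sum r_t-\frac M{40}-\frac M{200}-\frac M{16}\ge\sum r_t-\frac M8.
\end{equation}

\emph{The challenger wins.}
For $Z\le0$ we have $\phi(Z)=Z/\nu$. Retirement through losses would thus require $\phi(Z)\le-2LM$. This is excluded by \eqref{eq:track}, because the prefix sums of $r_t$ on $W$ are at least $-LM$. If the challenger has not won earlier, it therefore reaches the end of $W$, where $\phi(Z)\ge7M/8$. On the other hand, $1/p\le1/\nu\le M\le n$, so
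\[
\phi(G_\tau)\le\frac{L^2}\beta\log\frac1{2p}+2L^2G_\tau\le\frac M8+\frac M4.
\]
Hence $Z\ge G_\tau$ at the end of $W$, and the challenger wins.
\hfill\qed

\paragraph{Proof of Lemma~\ref{lem:cover}:}
Call $j$ a \emph{hit} if $\chi_j=1$. For an interval $J\subseteq\{1,\dots,m\}$, let $\miss(J)=|J|-\chi(J)$ and $\rho(J)=\min_{j\in J}\pi_j$. For $0\le h\le L$, let
\[
\lambda_h=6L^2(1-1/L)^{-h}\in[6L^2,24L^2].
\]
Call $i\in J$ \emph{$(J,h)$-good} if
\begin{equation}\label{eq:good}
\lambda_h\,a[i,j]\le j-i+1\qquad\text{for all }j\in J\text{ with }j\ge i.
\end{equation}
This property is deterministic.

For fixed $J$ and $h\ge1$, the running product of $(1-\chi_j)e^{\pi_j}$ over good indices is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-e^{-L}$, the sum of $\pi_j$ over the good indices before the first good hit is at most $L$. If there is no good hit, the sum is taken over all good indices. There are at most $LT^2$ pairs $(J,h)$. Assume that all these events hold, that \eqref{eq:kernel} holds, and that every $j$ with $\pi_j=1$ is a hit, which is true almost surely. The rest of the proof is deterministic.

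We show by induction on $h=0,\dots,L$ that every nonempty interval $J$ with $|J|\le2^h$ satisfies
\begin{equation}\label{eq:claim}
\miss(J)\le\lambda_h\,a(J)+\frac{h}{2L^2}|J|+\frac L{\rho(J)}.
\end{equation}
Since $m\le2^L$, the case $h=L$ proves the lemma. For $h=0$, we have $\miss(J)\le1\le L/\rho(J)$.

Let $h\ge1$. Let $i$ be the first $(J,h)$-good hit, and let $J^-$ be the part of $J$ before $i$. If there is no good hit, let $J^-=J$.

\emph{Before $i$.}
The interval $J^-$ contains at most $L/\rho(J)$ good indices. If $i'\in J^-$ is not good, then $\lambda_ha[i',j]>j-i'+1$ for some $j\ge i'$ in $J$. We may take $j\in J^-$: if $j\ge i$, subtracting \eqref{eq:good} gives $\lambda_ha[i',i-1]>i-i'$. Working from the left, we can thus cover the indices of $J^-$ that are not good by disjoint intervals $J'\subseteq J^-$ with $|J'|<\lambda_ha(J')$. Therefore
\begin{equation}\label{eq:before}
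\miss(J^-)\le|J^-|\le\lambda_h\,a(J^-)+\frac L{\rho(J)}.
\end{equation}
If there is no good hit, this proves \eqref{eq:claim}.

\emph{After $i$.}
For $k\ge0$, let $J_k=J\cap\{i+2^k,\dots,i+2^{k+1}-1\}$. If $J_k$ is nonempty, then $2^k<|J|$, so $|J_k|\le2^k\le2^{h-1}$. We show by an inner induction on $k$ that every nonempty $J_k$ satisfies
\begin{equation}\label{eq:inner}
\miss(J_k)\le\lambda_{h-1}\,a(J_k)+\frac{h-1}{2L^2}|J_k|+\frac{2^k}{4L^2}.
\end{equation}
Suppose that this holds for all smaller $k$. The indices $i,\dots,i+2^k-1$ consist of the hit $i$ and the intervals $J_0,\dots,J_{k-1}$. Using \eqref{eq:good}, $\lambda_{h-1}=(1-1/L)\lambda_h$ and $h\le L$, the number of misses among them is at most
\[
\lambda_{h-1}\,a[i,i+2^k-1]+\frac h{2L^2}2^k\le\Big(1-\frac1L\Big)2^k+\frac{2^k}{2L}.
\]
They therefore contain at least $\max\{1,2^k/(2L)\}$ hits.

Let $j\in J_k$. If $a[i,j]\le1$, then \eqref{eq:kernel} gives $\pi_j=1$. Otherwise, \eqref{eq:good} gives $a[i,j]\le2^k/(3L^2)$, and \eqref{eq:kernel} yields
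\[
\pi_j\ge\min\Big\{1,\frac{2^k}{2L}\cdot\frac{9L^4}{4^k}\Big\}\ge\min\Big\{1,\frac{4L^3}{2^k}\Big\}.
\]
If $\rho(J_k)=1$, then $J_k$ has no misses. If not, then $L/\rho(J_k)\le2^k/(4L^2)$, and \eqref{eq:inner} follows from \eqref{eq:claim} at level $h-1$. This completes the inner induction.

The sum of $2^k$ over nonempty $J_k$ is at most $2|J|$. Adding \eqref{eq:before} and the bounds \eqref{eq:inner}, and using $\lambda_{h-1}\le\lambda_h$, gives \eqref{eq:claim} at level $h$.
\hfill\qed

\paragraph{Proof of Corollary~\ref{cor:dyn}:}
For the first part, split time into segments of length $w\le T$, the last possibly shorter. On each segment, compare with a minimizer of its first loss, or an arbitrarily accurate approximate minimizer. In each round this action is worse than any other by at most twice the variation of the losses within the segment. Theorem~\ref{thm:main} then gives $\cR(z_1^T)\le2\Gamma T/\sqrt w+2w\Delta$. Take $w=\min\{T,\lceil(\Gamma T/\Delta)^{2/3}\rceil\}$ and note that $\Delta\le T$.

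For the second part, we replace the comparator by an unbiased random sequence that rarely moves, an idea taken from \cite{wang}. Let $v_1=z_1$, $e_t=z_t-z_{t-1}$ and $\mu_t=\min\{1,\|e_t\|/r\}$. Independently for each $t$, set $v_t=z_{t-1}+e_t/\mu_t$ with probability $\mu_t$, and $v_t=v_{t-1}$ otherwise. The new point is either $z_t$ or at distance $r$ from $z_{t-1}$, so $v_t\in\cX$. By induction, $\bbE v_t=z_t$.

The variance $s_t=\bbE\|v_t-z_t\|^2$ is unchanged if $\mu_t=0$ and is zero if $\mu_t=1$. Otherwise,
\[
s_t=(1-\mu_t)\big(s_{t-1}+\|e_t\|^2/\mu_t\big)\le(1-\mu_t)s_{t-1}+\mu_tr^2 .
\]
Hence $s_t\le r^2$, and smoothness gives $\bbE f_t(v_t)\le f_t(z_t)+ur^2/2$. The expected number of segments of $v_1^T$ is at most $1+V/r$. The bound of Theorem~\ref{thm:main} holds for every realization of $v_1^T$, so averaging it and applying Jensen's inequality completes the proof.
\hfill\qed

\end{document}
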